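\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Gram--Schmidt Approach to Consistency of Value-Iteration Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a self-contained proof that Fu's on-line identification algorithm is strongly consistent for stable, minimum-phase ARMAX models with Gaussian noise and an independent, stationary ergodic input. The algorithm is not modified; it is assumed to be well defined and to have a nonsingular instrument matrix. Its moving-average step is Gram--Schmidt orthogonalisation for a single band matrix. Convergence follows from one inequality, unless a certain submatrix has a kernel. The original argument overlooks this case, and we show that it has probability zero.
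\end{abstract}

\section{Introduction}
Recursive estimation of ARMAX models is a classical problem, and its difficult part is the moving-average (MA) polynomial; see, e.g., \cite{Hannan,Soderstrom}. Fu \cite{Fu} combines instrumental variables with a {\em value iteration} for the MA part. The main result, Theorem~2 of \cite{Fu}, is that the resulting on-line algorithm is consistent with probability 1. The model-free estimation and control results of that paper are built on it.

The proof in \cite{Fu} has two stages. Theorem~1 there treats exact autocovariances, using the optimality of linear prediction for Gaussian signals and the steady-state theory of optimal filters. Theorem~2 is then deduced in one sentence from the convergence of the estimated autocovariances. That deduction is not valid: by Example~\ref{ex:1} below, the autocovariances can converge while the estimates have the wrong limit. We know of no complete earlier proof.

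The purpose of this paper is to prove both theorems directly, under the assumptions of Section~II. It provides:
\begin{itemize}
\item A projection proof of the off-line theorem in a few lines, without Gaussianity or filtering theory;
\item A short deterministic proof of on-line convergence when one explicit kernel is trivial;
\item A proof that this kernel is trivial with probability 1.
\end{itemize}
The first two items replace the argument of \cite{Fu}. The third has no counterpart there, and it makes our on-line proof longer than the sentence it repairs. We use no result of \cite{Fu} and no convergence theorem for Kalman filters, Riccati equations or spectral factorisation.

With exact autocovariances, the iteration is Bauer's factorisation method \cite{Bauer,Youla,Geronimo}, known in statistics as the innovations algorithm \cite[Ch.~5]{BD}. The idea of comparing the prediction error with the true noise is taken from that literature, and we claim no novelty for it. Limits of Cholesky factors of perturbed positive definite Toeplitz matrices are studied in \cite{GMRS}; our matrix may be indefinite. The third item is analogous to avoiding unstable points in stochastic approximation \cite{Pemantle}. It borrows from Wegner \cite{Wegner} the idea of moving an eigenvalue monotonically with a random parameter.

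\section{Problem Statements}

\subsection{System Model}
The system is
\begin{align}
a(z)y_k=b(z)u_k+\eta_k,\quad \eta_k=c(z)w_k,\quad k\in\mathbb{Z},\label{eq:model}
\end{align}
where $a(z)=1+\sum_{i=1}^na_iz^{-i}$, $b(z)=\sum_{i=1}^mb_iz^{-i}$ and $c(z)=\sum_{i=0}^pc_iz^{-i}$ with $c_0=1$. The $w_k$ are independent $\mathcal{N}(0,\sigma^2)$ variables with $\sigma^2>0$. The input is stationary and independent of $w$. The polynomial $c(z)$ is stable, i.e., its zeros lie in the open unit disc.

We make explicit two conditions on which the instrumental variable step of \cite{Fu} relies: $a(z)$ is stable, with $y$ the causal stationary solution, and $u$ is ergodic with finite variance. Ergodicity cannot simply be dropped, since a stationary input may vanish identically with probability $1/2$.

Write $\tilde\theta^\star=[a_1\ldots a_n\ b_1\ldots b_m]^\top$, $r(i)=\E[\eta_k\eta_{k-i}]$ and $1/c(z)=\sum_{j\ge0}\psi_jz^{-j}$. Then $\psi_0=1$, the $\psi_j$ decay geometrically, and
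\begin{align}
w_k=\sum_{j\ge0}\psi_j\eta_{k-j}.\label{eq:inv}
\end{align}

\subsection{The On-line Algorithm}
Let $F(z)$ be a causal filter with absolutely summable impulse response, and let $p_0>0$. Define
\begin{align*}
\varphi_k&=[-y_{k-1}\ldots-y_{k-n}\ u_{k-1}\ldots u_{k-m}]^\top,\\
\zeta_k&=F(z)[-y_{k-p-1}\ldots-y_{k-p-n}\ u_{k-1}\ldots u_{k-m}]^\top,\\
R&=\E[\zeta_k\varphi_k^\top],\qquad Q_k=p_0^{-1}I+\sum_{s=1}^k\zeta_s\varphi_s^\top.
\end{align*}
With its rank-one updates summed, Algorithm~1 of \cite{Fu} computes, for $k\ge0$,
\begin{align}
\tilde\theta^{(k)}&=Q_k^{-1}\sum_{s=1}^k\zeta_sy_s,\qquad \tilde y_k=y_k-\varphi_k^\top\tilde\theta^{(k)},\label{eq:iv}\\
r^{(k)}(i)&=\frac1{k+1}\sum_{s=0}^k\tilde y_s\tilde y_{s-i},\quad 0\le i\le p,\label{eq:cov}
\end{align}
and then, for $i=p,\ldots,1$,
\begin{align}
\rho_k(i)&=r^{(k)}(i)-\sum_{l=1}^{p-i}c_l^{(k-i)}\rho_k(i+l),\label{eq:rho}\\
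c_i^{(k)}&=\begin{cases}\rho_k(i)/\epsilon_{k-i}^2&\text{if }\epsilon_{k-i}^2>0,\\0&\text{otherwise,}\end{cases}\label{eq:c}\\
\epsilon_k^2&=r^{(k)}(0)-\sum_{l=1}^p(c_l^{(k)})^2\epsilon_{k-l}^2.\label{eq:eps}
\end{align}
Here $\tilde y_k$, $c_i^{(k)}$ and $\epsilon_k^2$ are zero for $k<0$. Despite the notation, $\epsilon_k^2$ can be negative.

The algorithm is {\em well defined} if every $Q_k$ is invertible with probability 1, as \cite{Fu} presupposes. For $F=1$ this is automatic. Indeed, given $u$, $\det Q_k$ is a polynomial in finitely many outputs, these have a joint density, and the polynomial is positive at the origin.

\section{System Identification}

\subsection{Off-line Identification of MA Models}
The off-line iteration sets $e_k=0$ for $k<0$. For $k\ge0$, it takes $e_k=\eta_k-\sum_{i=1}^p\bar c_i^{(k)}e_{k-i}$ with coefficients that minimise $\E[e_k^2]$.

\begin{thm}\label{thm:1}
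Let $c(z)$ be stable and let $w$ be white noise of variance $\sigma^2>0$, not necessarily Gaussian. Then the $e_k$ are mutually orthogonal, and $\bar c_i^{(k)}\to c_i$ and $\E[e_k^2]\to\sigma^2$ geometrically.
\end{thm}

\begin{IEEEproof}
The errors $e_0,\ldots,e_{k-1}$ span the same space $H_k\subset L^2$ as $\eta_0,\ldots,\eta_{k-1}$. Suppose they are orthogonal. Least squares makes $e_k$ orthogonal to the last $p$ of them, and the others are orthogonal to every term of $e_k$. So $e_k\perp H_k$, which continues the induction.

Now project (\ref{eq:inv}) onto $H_k^\perp$. This fixes $w_k$, sends $\eta_k$ to $e_k$, and removes the terms $1\le j\le k$. Hence $\|w_k-e_k\|\le\|\eta_0\|\sum_{j>k}|\psi_j|$. Therefore, at a geometric rate, $\E[e_k^2]\to\sigma^2$ and
\[
\bar c_i^{(k)}=\frac{\E[\eta_ke_{k-i}]}{\E[e_{k-i}^2]}\to\frac{\E[\eta_iw_0]}{\sigma^2}=c_i.
\]
\end{IEEEproof}

\subsection{Pitfall for On-line Identification}
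\begin{ex}\label{ex:1}
Take $p=1$, $c_1=1/2$ and $\sigma^2=4$, so that $r(0)=5$ and $r(1)=2$. Run (\ref{eq:rho})--(\ref{eq:eps}) with $r^{(0)}(0)=1$ and with the exact values $r^{(k)}=r$ for all $k\ge1$. Then $\epsilon_k^2=1$ and $c_1^{(k)}=2$ for all $k\ge1$. Thus $r^{(k)}\to r$ alone does not imply consistency.
\end{ex}

\subsection{Value Iteration as Orthogonalisation}
We work in $\ell^2=\ell^2(\{0,1,\ldots\})$, with standard basis $\delta_k$, and write $x(k)$ for the entries of $x$. Let $M$ be the symmetric matrix with
\[
M_{k,k-i}=r^{(k)}(i),\quad 0\le i\le\min(p,k),
\]
and with zeros outside this band. Its principal submatrix on an index set $J$ is denoted by $M_J$. Put
\[
S=\{k:\epsilon_k^2>0\},\qquad S_k=S\cap[0,k),
\]
and define $g_k=\delta_k-\sum_{i=1}^pc_i^{(k)}g_{k-i}$, with $g_k=0$ for $k<0$.

\begin{lem}\label{lem:1}
The vector $g_k-\delta_k$ is supported on $S_k$, the vector $Mg_k$ vanishes on $S_k$, and, for $1\le i\le p$,
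\begin{align}
(Mg_k)(k)=\epsilon_k^2,\qquad (Mg_k)(k+i)=\rho_{k+i}(i).\label{eq:read}
\end{align}
Moreover, $k\in S$ if and only if $M_{S_k\cup\{k\}}$ is positive definite.
\end{lem}

\begin{IEEEproof}
Only terms with $k-i\in S$ contribute to $g_k$, which gives the support. For fixed $k$, the numbers $(Mg_{k-i})(k)$, $1\le i\le k$, vanish for $i>p$ and satisfy the triangular system (\ref{eq:rho}). So they equal $\rho_k(i)$ for $i\le p$.

Assume inductively that the $g_j$, $j\in S_k$, are an $M$-orthogonal basis of $\ell^2(S_k)$ with $g_j^\top Mg_j=\epsilon_j^2$. Then (\ref{eq:c}) says that $g_k$ is the Gram--Schmidt residual of $\delta_k$, and (\ref{eq:eps}) says that $\epsilon_k^2=g_k^\top Mg_k=(Mg_k)(k)$. Hence $M_{S_k\cup\{k\}}$ is congruent to $\mathrm{diag}(\epsilon_j^2:j\in S_k\cup\{k\})$.
\end{IEEEproof}

Suppose now that $r^{(k)}\to r$. The Toeplitz matrix $\Gamma=(r(j-k))_{j,k\ge0}$ satisfies $\Gamma\ge\mu I$, where $\mu=\sigma^2\min_{|z|=1}|c(z)|^2>0$. The matrix $M-\Gamma$ is banded with entries tending to zero, so it is compact. By Lemma~\ref{lem:1}, $M_S\ge0$. Define
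\[
V=\ker M_S\subset\ell^2(S).
\]
In Example~\ref{ex:1}, $V$ contains the vector $v(k)=(-1/2)^k$.

\begin{lem}\label{lem:2}
Suppose that $r^{(k)}\to r$.
\begin{itemize}
\item[(a)] Let $x_k$ be unit vectors supported on $S\cup[k,\infty)$ with $\limsup x_k^\top Mx_k\le0$. Then a subsequence converges in norm to an element of $V$.
\item[(b)] If $V=\{0\}$, then $\epsilon_k^2\to\sigma^2$ and $c_i^{(k)}\to c_i$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(a) Pass to a subsequence with weak limit $v$, which lies in $\ell^2(S)$. Since $M-\Gamma$ is compact,
\[
x_k^\top Mx_k\ge v^\top Mv+\mu\|x_k-v\|^2+o(1).
\]
Both terms on the right are nonnegative, so $v\in V$ and $x_k\to v$.

(b) By (a), there are $N$ and $\alpha>0$ with $M_{S\cup[N,\infty)}\ge\alpha I$. By Lemma~\ref{lem:1}, $S$ then contains every $k\ge N$. The vectors $f_k=\sum_{j=N}^k\psi_{k-j}\delta_j$ tend weakly to zero, so $\|(M-\Gamma)f_k\|\to0$. By (\ref{eq:inv}), $\sum_{j=-\infty}^k\psi_{k-j}r(l-j)=\E[\eta_lw_k]$. Hence, in norm,
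\begin{align}
Mf_k=\sigma^2\sum_{i=0}^pc_i\delta_{k+i}+o(1).\label{eq:f}
\end{align}
The difference $d_k=g_k-f_k$ is supported on $S_k$, where both $Mg_k$ and the sum in (\ref{eq:f}) vanish. Therefore
\[
\alpha\|d_k\|^2\le d_k^\top Md_k=-d_k^\top Mf_k\le o(1)\|d_k\|.
\]
So $d_k\to0$, and (\ref{eq:f}) also holds for $g_k$. Now (\ref{eq:read}) gives $\epsilon_k^2\to\sigma^2$ and $\rho_k(i)\to\sigma^2c_i$.
\end{IEEEproof}

Part (a) also shows that $V$ is finite-dimensional and that $M_S$ is bounded below on $\ell^2(S)\cap V^\perp$. Thus, for some rational $\gamma>0$,
\begin{align}
M_S^2\ge\gamma M_S.\label{eq:gap}
\end{align}

\subsection{On-line Identification of ARMAX Models}
Assume that $R$ is nonsingular and that the algorithm is well defined. Call a realisation of $(u,w)$ {\em regular} if all signals and all $Q_k^{-1}$ exist and the following hold:
\begin{itemize}
\item[(i)] The time averages of $\zeta_s\varphi_s^\top$, $\zeta_s\eta_s$, $\eta_s\eta_{s-i}$, $|\varphi_s|^2$ and $|\zeta_s|^2$ converge to their expectations;
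\item[(ii)] No nonzero polynomial with rational coefficients vanishes at $(\tilde y_0,\ldots,\tilde y_k)$, for any $k$.
\end{itemize}

Almost every realisation is regular. Property (i) is the ergodic theorem for $(u,w)$, which is ergodic because $w$ is i.i.d.\ and independent of the ergodic $u$. For (ii), condition on $u$ and $w_{<k}$. This fixes $\tilde y_0,\ldots,\tilde y_{k-1}$, while $\tilde y_k$ is affine in $w_k$ with slope
\[
1-\varphi_k^\top Q_k^{-1}\zeta_k=\det Q_{k-1}/\det Q_k\ne0.
\]
So $(\tilde y_0,\ldots,\tilde y_k)$ has a density.

With $\Delta_k=\tilde\theta^{(k)}-\tilde\theta^\star$, equations (\ref{eq:model}) and (\ref{eq:iv}) give
\begin{align}
Q_k\Delta_k=\sum_{s=1}^k\zeta_s\eta_s-\frac{\tilde\theta^\star}{p_0},\qquad \tilde y_k=\eta_k-\varphi_k^\top\Delta_k.\label{eq:err}
\end{align}
We have $\E[\zeta_s\eta_s]=0$, since $\zeta_s$ depends only on $u$ and $w_{<s-p}$. On a regular realisation it follows that $\Delta_k\to0$. Hence the time average of $(\tilde y_s-\eta_s)^2$ tends to zero, and by the Cauchy--Schwarz inequality,
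\begin{align}
\tilde\theta^{(k)}\to\tilde\theta^\star,\qquad r^{(k)}\to r.\label{eq:lim}
\end{align}

It remains to exclude $V\ne\{0\}$. Given a finitely supported sequence $\xi=(\xi_k)_{k\ge0}$, replace $\eta$ by $\eta+t\xi$ and keep $u$ fixed. Write $M(t)$ and $S(t)$ for the resulting matrix and index set. Symbols without an argument refer to $t=0$. The next two lemmas concern a fixed regular realisation.

\begin{lem}\label{lem:3}
For each $\xi$, $M(t)$ is continuously differentiable in operator norm near $t=0$. If $V\ne\{0\}$, then some $\xi$ with rational entries satisfies
\begin{align}
v^\top M'(0)v>0\quad\text{for all nonzero }v\in V.\label{eq:pos}
\end{align}
\end{lem}

\begin{lem}\label{lem:4}
Suppose that $V\ne\{0\}$ and that $\xi$ satisfies (\ref{eq:pos}). For $\gamma>0$, let $B$ be the set of $t$ near $0$ for which $M(t)$ and $S(t)$ satisfy (\ref{eq:gap}). Then $0$ is not a Lebesgue density point of $B$.
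\end{lem}

The proofs are in Appendices A and B. We can now prove the main theorem.

\begin{thm}\label{thm:2}
Consider the model of Section~II-A. Suppose that $R$ is nonsingular and that the algorithm (\ref{eq:iv})--(\ref{eq:eps}) is well defined. Then, with probability 1:
\begin{itemize}
\item $\epsilon_k^2\to\sigma^2=\lim_k\E[e_k^2]$;
\item $\tilde\theta^{(k)}\to\tilde\theta^\star$ and $c_i^{(k)}\to c_i$ for $i=1,\ldots,p$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
By (\ref{eq:lim}), Lemma~\ref{lem:2}(b) and Theorem~\ref{thm:1}, it suffices to show that $V=\{0\}$ almost surely. For rational $\xi\ne0$ and $\gamma>0$, let $E_{\xi,\gamma}$ be the set of regular realisations with $V\ne\{0\}$ that satisfy (\ref{eq:gap}) and (\ref{eq:pos}). It is measurable, as the projection onto $V$ is the strong limit of $\exp(-jM_S)$ for $j\to\infty$. By Lemma~\ref{lem:3}, these countably many sets cover all regular realisations with $V\ne\{0\}$.

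Intersect $E_{\xi,\gamma}$ with a line $\{\eta+t\xi:t\in\mathbb{R}\}$, with $u$ fixed. By Lemma~\ref{lem:4}, no point of the intersection is a density point of it. By Lebesgue's density theorem, the intersection has measure zero.

Along such a line, $w$ moves in the fixed square-summable direction $c(z)^{-1}\xi$. The component of $w$ in that direction is Gaussian, and it is independent of $u$ and of the remainder of $w$. Fubini's theorem gives $\mathbb{P}(E_{\xi,\gamma})=0$.
\end{IEEEproof}

\section{Conclusion}
The value iteration of \cite{Fu} is Gram--Schmidt orthogonalisation that skips nonpositive pivots. Once the autocovariance estimates converge to the true values, the only possible obstruction to consistency is a kernel of the retained matrix $M_S$. This obstruction occurs for some deterministic sequences of estimates, but it has probability zero under the model of Section~II. The algorithm is therefore consistent as it stands.

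\section*{Appendix A: Proof of Lemma~\ref{lem:3}}
{\em Step 1: Differentiability.} By (i),
\[
\nu_k=1+\max_{0\le s\le k}(|\eta_s|+|\varphi_s|+|\zeta_s|)=o(\sqrt k).
\]
By scaling, take $\|\xi\|_1\le1$ and $|t|\le1$. Primes denote derivatives in $t$. Since $1/a(z)$ and $F(z)$ are stable filters, the sequences $\eta',\varphi',\zeta'$ have uniformly bounded $\ell^1$ norms. So $Q_k$ and $\sum_{s=1}^k\zeta_s\eta_s$ have derivatives of size $O(\nu_k)$. Then (\ref{eq:err}) gives, uniformly in $\xi$ and $t$ as $k\to\infty$, that $Q_k/k\to R$, $\Delta_k\to0$, $\Delta_k'=O(\nu_k/k)$ and
\begin{align}
\tilde y_k'-\xi_k=O(|\Delta_k|+\nu_k^2/k)\to0.\label{eq:sens}
\end{align}

Fix $\xi$. On a small interval around $t=0$, all $Q_k$ are invertible, so each entry of $M(t)$ is smooth. By (\ref{eq:cov}), (\ref{eq:sens}) and the Cauchy--Schwarz inequality, the derivatives of the entries in row $k$ tend to zero uniformly on this interval. As $M(t)$ is banded, the first claim follows.

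{\em Step 2: Minors.} Let $i_1<\dots<i_q$ and $j_1<\dots<j_q$ satisfy $|i_l-j_l|\le p$ for all $l$. We claim that the minor of $M$ with these rows and columns is nonzero. We also claim that, for any $N>p$, it stays nonzero when $\tilde y_N,\tilde y_{N+1},\ldots$ are replaced by zero.

The minor is a polynomial in the $\tilde y_s$ with rational coefficients. By (ii), it suffices to find one point, with $\tilde y_s=0$ for $s>p$, at which it is nonzero. Take $\tilde y_s=\varepsilon^{s^2}$ for $0\le s\le p$ and let $\varepsilon\downarrow0$. Inside the band,
\[
M_{ij}\sim\varepsilon^{(i-j)^2}/(1+\max(i,j)).
\]
By the rearrangement inequality, the order-preserving matching of rows to columns is the unique minimiser of $\sum(i-j)^2$. Its term dominates the determinant, which proves both claims.

{\em Step 3: Consequence of failure.} Suppose that $V\ne\{0\}$ and that no rational $\xi$ satisfies (\ref{eq:pos}). Then no real $\xi$ does. The restrictions of the forms $M'(0)$ to $V$ thus make up a linear space that misses the open cone of positive definite forms. By separation, this space is annihilated by a nonzero positive semidefinite matrix $\sum_{v\in W}vv^\top$, with $W\subset V$ finite. That is, $\sum_{v\in W}v^\top M'(0)v=0$ for every $\xi$.

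Each $v\in V$ decays geometrically. To see this, let $v_{\ge k}$ be its restriction to $[k,\infty)$. For large $k$,
\[
\tfrac\mu2\|v_{\ge k}\|^2\le v_{\ge k}^\top Mv_{\ge k}=-v_{\ge k}^\top M(v_{\ge k-p}-v_{\ge k}),
\]
so $\|v_{\ge k}\|^2\le C(\|v_{\ge k-p}\|^2-\|v_{\ge k}\|^2)$ for a constant $C$.

Put $v(k)=0$ for $k<0$, $\kappa_0=1$, and $\kappa_i=2$ for $i\ge1$. Define the geometrically decaying sequences
\begin{align}
\beta_s(i)&=\kappa_i\sum_{k\ge s}\sum_{v\in W}\frac{v(k)v(k-i)}{k+1},\label{eq:beta}\\
\pi_s&=\sum_{i=0}^p\big(\beta_s(i)\tilde y_{s-i}+\beta_{s+i}(i)\tilde y_{s+i}\big).\label{eq:pi}
\end{align}
By (\ref{eq:cov}),
\[
\sum_{s\ge0}\pi_s\tilde y_s'=\sum_{v\in W}v^\top M'(0)v=0.
\]
Take $\xi=\delta_j$. Then $\tilde y_s'=0$ for $s<j$, and (\ref{eq:sens}) gives $|\pi_j|\le o(1)\Pi_j$, where $\Pi_j=\sum_{s\ge j}|\pi_s|$. Thus $\Pi_{j+1}\ge(1-o(1))\Pi_j$. Since $\Pi_j$ decays geometrically, this forces $\pi_s=0$ for all large $s$.

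{\em Step 4: Contradiction with (ii).} The set $S=\{k_1<k_2<\cdots\}$ is infinite, because the finite sections of $M_S$ are positive definite. Let $d\in\{0,\ldots,p\}$ be the largest integer such that $k_{l+d}-k_l\le p$ for all large $l$, say for $l\ge l_0$. Call the entries $v(k)$ with $v\in W$ and $k<k_{l_0+d}$ {\em initial}. Increase $l_0$ so that some initial entry is nonzero.

By maximality, $k_{l+d+1}>k_l+p$ for infinitely many $l$. For such $l$, the rows $k_{l_0},\ldots,k_l$ of $M_Sv=0$ form a square linear system for $v(k_{l_0+d}),\ldots,v(k_{l+d})$ in terms of the initial entries. Its determinant is one of the minors in Step~2.

Let $K_N\subset\mathbb{R}$ be the field generated by the initial entries, by $\beta_0(0),\ldots,\beta_0(p)$, and by $\tilde y_0,\ldots,\tilde y_{N-1}$. Its transcendence degree over $\mathbb{Q}$, minus $N$, is a nonincreasing sequence of integers. By (ii) this sequence is nonnegative, so it is eventually constant. Fix $N>p$ in the constant range, with $\pi_s=0$ for $s\ge N$. Then $\tilde y_N,\tilde y_{N+1},\ldots$ are algebraically independent over $K_N$, and we may treat them as indeterminates.

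By Cramer's rule and Step~2, each $v(k)$, $v\in W$, is a rational function over $K_N$ of finitely many of these indeterminates, with denominator nonzero at the origin. The same holds for $\beta_s(i)$, which differs from $\beta_0(i)$ by finitely many terms of (\ref{eq:beta}). Let a star denote the value at the origin, which is a real number.

For $s\ge N+p$, differentiate the identity $\pi_s=0$ with respect to $\tilde y_s$ at the origin. All factors $\tilde y_{s\pm i}$ in (\ref{eq:pi}) vanish there, so $2\beta_s(0)^*=0$. Hence
\[
\sum_{v\in W}(v(s)^*)^2=(s+1)\big(\beta_s(0)^*-\beta_{s+1}(0)^*\big)=0.
\]
Each $v^*$ is therefore supported on $S_{N+p}$, and it lies in the kernel of $M^*_{S_{N+p}}$. By Step~2, $v^*=0$. But the star fixes the initial entries, and one of them is nonzero. This contradiction proves the lemma. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma~\ref{lem:4}}
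There are $N$ and $\alpha>0$ such that, for $|t|\le\alpha$ and every unit vector $x$ supported on $S\cup[N,\infty)$,
\begin{align}
x^\top M(t)x\le\alpha\ \Longrightarrow\ x^\top M'(t)x\ge\alpha.\label{eq:mono}
\end{align}
Otherwise, Lemma~\ref{lem:2}(a), applied to counterexamples with $N=k$ and $\alpha=1/k$, would give a unit vector of $V$ violating (\ref{eq:pos}). For such $x$ with $x^\top M(0)x<\alpha$, it follows that
\begin{align}
x^\top M(t)x\le x^\top M(0)x+\alpha t,\quad -\alpha\le t\le0.\label{eq:down}
\end{align}
By Step~2 of Appendix~A, the principal minors of $M$ are nonzero. Decrease $\alpha$ so that those with indices below $N$ keep their signs for $|t|\le\alpha$. Let $C$ bound $\|M(t)\|$ and $\|M'(t)\|$ on this interval.

The least eigenvalue $\lambda_k$ of $M_{S_k}$ is positive, and it tends to zero because $V\ne\{0\}$. Take $k$ large. By (\ref{eq:down}), there is $\tau\in[-\lambda_k/\alpha,0)$ such that $M(t)_{S_k}$ is positive definite for $\tau<t\le0$ and singular at $t=\tau$.

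If $j\notin S$, then $M(t)_{S_j\cup\{j\}}$ is not positive definite for any $t\in[-\alpha,0]$. This follows from the signs of the minors if $j<N$, and from (\ref{eq:down}) if $j\ge N$. The criterion of Lemma~\ref{lem:1}, applied successively to $j=0,\ldots,k-1$, now gives
\[
S(t)\cap[0,k)=S_k,\qquad \tau<t\le0.
\]

Let $x$ be a unit vector in the kernel of $M(\tau)_{S_k}$. The vector $M(\tau)x$ vanishes on $S_k$ and on $[k+p,\infty)$. Let $\omega(t)$ be the norm of its restriction to $S(t)$. For $\tau<t\le0$, this norm depends only on $S(t)\cap[k,k+p)$, so it takes at most $2^p$ values.

Now let $t=\tau+h\in B$ with $0<h\le|\tau|$, and put $A=M(t)_{S(t)}\ge0$. For large $k$ we have $C|\tau|\le\alpha$, so (\ref{eq:mono}) gives $\alpha h\le x^\top Ax\le Ch$. Since $\gamma A\le A^2\le CA$ and $\|M(t)-M(\tau)\|\le Ch$,
\[
\sqrt{\gamma\alpha h}\le\|Ax\|\le C\sqrt h,\qquad \big|\|Ax\|-\omega(t)\big|\le Ch.
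\]
Thus $\omega(t)^2/L\le h\le L\,\omega(t)^2$ for large $k$, with a constant $L>1$ independent of $k$ and $t$.

The set $H=\{h\in(0,|\tau|]:\tau+h\in B\}$ is therefore covered by $2^p$ intervals, each with endpoint ratio $L^2$. As $1/h$ is decreasing, its measure $|H|$ satisfies
\[
\log\frac{|\tau|}{|\tau|-|H|}\le\int_H\frac{dh}{h}\le2^{p+1}\log L.
\]
So $B$ misses a fixed positive fraction of $(\tau,0]$. Since $\tau\to0$ as $k\to\infty$, the point $0$ is not a density point of $B$. \hfill$\blacksquare$

\end{document}
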